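# An Isoperimetric Inequality for Halfspace-Depth Scatter Measures of Symmetric Log-Concave Distributions in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The volume of the $\alpha$-trimmed region of halfspace depth is a scatter measure in the sense of Zuo and Serfling. We ask which centrally symmetric log-concave distribution on $\mathbf R^d$, with density below a given bound, makes this measure smallest. For all sufficiently large $d$ and all levels $d^{-c}\le\alpha<1/2$, where $c>0$ is universal, the minimizers are exactly the uniform distributions on ellipsoids that attain the bound. At lower levels the comparison is proved up to a relative error $O(1/\log d)$ in the level. For $2\le d\le5$ it fails near $\alpha=1/2$. In the same high-dimensional range, the scatter measure is determined, up to a factor $1+o(1)$, by the generalized variance and Mardia's kurtosis. A limiting case strengthens Busemann's intersection inequality for symmetric convex bodies of large dimension.

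*AMS 2020 Subject Classification:* Primary 62H05; Secondary 52A40, 52A23.

*Key words and phrases:* Scatter measure; more scattered; halfspace depth; floating body; log-concave distribution; kurtosis; affine isoperimetric inequality.

## 1 Introduction

The halfspace depth of Tukey (1975) attaches to a distribution $P$ on $\mathbf R^d$ the nested convex regions
$$D^\alpha(P)=\{x: P(H)\ge\alpha\text{ for every closed halfspace }H\ni x\}.$$
Zuo and Serfling (2000) showed that their volumes
$$\varphi^\alpha(P)=\operatorname{vol}D^\alpha(P)$$
are affine equivariant scatter measures. They call $P$ *more scattered* than $Q$ if $\varphi^\alpha(P)\ge\varphi^\alpha(Q)$ at every level $\alpha$.

Here we ask what lies at the bottom of this ordering. *Among distributions with density at most $M$, which has the least scatter?* On the line the answer is immediate. The interval between the $\alpha$ and $1-\alpha$ quantiles has length at least $(1-2\alpha)/M$, and a uniform distribution attains this at all levels. In $\mathbf R^d$ the natural candidate is the uniform distribution on an ellipsoid of volume $1/M$. Some restriction on shape is necessary (Example 2.1), and we work in the following class.

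**Definition 1.1** Let $\mathcal L_d$ be the class of distributions on $\mathbf R^d$ having an even log-concave density. For $X\sim P\in\mathcal L_d$, let $\Sigma_P$ be the covariance matrix, and let
$$\kappa(P)=d^{-1}\operatorname{Var}(X'\Sigma_P^{-1}X)-2$$
be the excess kurtosis of Mardia (1970), divided by $d$. We call $P$ *isotropic* if $\Sigma_P=I$.

The answer depends on the dimension. The ellipsoid fails to be least scattered in dimensions two to five. Yet at each fixed level it is the minimizer once the dimension is large enough.

Section 2 states the main results. Section 3 relates them to known inequalities and treats low dimensions. Section 4 compares the scatter of a distribution with that of its rotational average, and Section 5 completes the proofs.

We close this section with the facts about log-concave distributions that we use. Throughout, $C$ and $c$ denote positive universal constants whose values may change.

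- **(F1)** For $X\sim P\in\mathcal L_d$ and $0<\alpha<1/2$, the support function of $D^\alpha(P)$ at $u$ is the upper $\alpha$-quantile of $\langle X,u\rangle$ (Meyer and Reisner (1991); Bobkov (2010), Theorem 6.1).
- **(F2)** If $X$ is isotropic and log-concave and $d\ge2$, then $\operatorname{Var}g(X)\le C\log d\cdot E|\operatorname{grad}g(X)|^2$ for smooth $g$ (Klartag (2023)).
- **(F3)** If $X$ is log-concave and $p$ is a polynomial of degree at most $k$, then $(E|p(X)|^q)^{1/q}\le C_{k,q}E|p(X)|$ for $q\ge1$ (Carbery and Wright (2001)).
- **(F4)** Marginals and convolutions preserve log-concavity. Isotropic log-concave densities on $\mathbf R^n$ are bounded by a constant depending only on $n$. A univariate log-concave distribution has increasing hazard rate and puts mass at least $1/e$ above its mean. If it is even with variance one, its density at zero lies in $[12^{-1/2},1]$. See Hensley (1980) and Lovász and Vempala (2007).

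Standard facts of convex geometry may be found in Schneider (2014).

## 2 Depth-based scatter measures in high dimension

Suppose that $P\in\mathcal L_d$ has density at most $M$. Let $U$ be uniform on the ellipsoid $\{x'\Sigma_P^{-1}x\le R^2\}$ of volume $1/M$. By equivariance, $\varphi^\alpha(U)$ depends only on $\alpha$, $d$ and $M$. We write $\|P-U\|_1$ for the $L^1$ distance between the densities.

There exist positive universal constants $c_0$, $C_0$ and $d_0$ for which the following three theorems hold.

**Theorem 2.1** *Let $d\ge d_0$ and $d^{-c_0}\le\alpha<1/2$. If $P\in\mathcal L_d$ has density at most $M$, then*
$$\varphi^\alpha(P)\ge\big(1+\alpha^{C_0}\|P-U\|_1^2\big)\,\varphi^\alpha(U).$$
*In particular, the minimizers of $\varphi^\alpha$ among such $P$ are exactly the uniform distributions on centered ellipsoids of volume $1/M$.*

Below the level $d^{-c_0}$ we do not obtain the exact inequality. A small change of level, however, gives a comparison at all levels.

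**Theorem 2.2** *Let $d\ge d_0$, and let $P\in\mathcal L_d$ have density at most $M$. Then*
$$\varphi^{(1-C_0/\log d)\alpha}(P)\ge\varphi^\alpha(U)\qquad\text{for all }0<\alpha<1/2.$$

The proof of Theorem 2.1 uses an expansion of the volume itself, with no $d$th root taken. Let $\omega_d$ be the volume of the unit ball and $\Phi$ the standard normal cdf.

**Theorem 2.3** *Let $d\ge d_0$, $d^{-c_0}\le\alpha<1/2$ and $z=\Phi^{-1}(1-\alpha)$. For every $P\in\mathcal L_d$,*
$$\left|\log\frac{\varphi^\alpha(P)}{\omega_dz^d\sqrt{\det\Sigma_P}}-\frac{z^2-3}{8}\,\kappa(P)\right|\le d^{-1/4}.$$

**Remarks 2.1** (1) The denominator is $\varphi^\alpha(N(0,\Sigma_P))$. The thin-shell theorem of Klartag and Lehec (2025), which our proofs do not need, gives $-2\le\kappa\le C$. In the range of Theorem 2.3, $P$ and its normal counterpart therefore have the same scatter up to a factor depending only on $\alpha$.

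(2) The kurtosis term vanishes at $\alpha=\Phi(-\sqrt3)\approx0.042$. Hence, for large $d$ and $P,Q\in\mathcal L_d$, if $P$ is more scattered than $Q$ then
$$\det\Sigma_P\ge\exp(-4d^{-1/4})\det\Sigma_Q .$$
Zuo and Serfling (2000) connected scatter with covariance for elliptical distributions having a common generator. Here no ellipticity is assumed. □

**Example 2.1** Neither restriction in the definition of $\mathcal L_d$ can be omitted from Theorem 2.1.

(a) Let $P$ be uniform on the union of the $d$ boxes $\{|x_i|\le L,\ |x_j|\le\varepsilon\text{ for }j\ne i\}$, with $L$ chosen to give volume one. The $2d$ events $\{\pm X_i>\varepsilon\}$ are disjoint and equally likely. For $\alpha>1/(2d)$ we thus have $D^\alpha(P)\subset[-\varepsilon,\varepsilon]^d$, whose volume is arbitrarily small.

(b) Let $P$ be uniform on a simplex, $d\ge2$. Every point has a barycentric coordinate at least $1/(d+1)$, and hence depth at most $(d/(d+1))^d\le4/9$. So $\varphi^\alpha(P)=0$ for $\alpha>4/9$. □

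## 3 Correspondences with previous inequalities

For the uniform distribution $P_K$ on a convex body $K$, the region $D^\alpha(P_K)$ is the convex floating body; see Nagy, Schütt, and Werner (2019). The closest earlier results known to us are the following.

- As $\alpha\to0$, the volume lost from $K$ is governed by affine surface area (Schütt and Werner (1990)). The affine isoperimetric inequality then gives $\varphi^\alpha(P_K)\ge\varphi^\alpha(U)$ below a level that depends on $K$.
- Floating bodies at a fixed level are comparable to the covariance ellipsoid (Milman and Pajor (1989)). Klartag and Milman (2012) give related volume estimates for centroid bodies. Such comparisons determine volume up to a factor exponential in $d$.
- An inclusion of Huang, Slomka, and Werner (2019), combined with an inequality of Paouris and Pivovarov (2012), yields $\varphi^{\alpha/e}(P_K)\ge\varphi^\alpha(U)$. We refine this argument for the low levels in Theorem 2.2.
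- Most projections of an isotropic log-concave distribution are nearly normal (Klartag (2007)), with error of order $1/d$ up to logarithms (Bobkov, Chistyakov, and Götze (2020), together with (F2)). This controls the mean width of $D^\alpha$, and so bounds its volume only from above.

We know of no earlier exact minimization at a fixed level for $d\ge2$.

The limit $\alpha\uparrow1/2$ has a classical meaning. For an origin-symmetric convex body $K$, the polar intersection body $I^\circ K$ has support function $1/\operatorname{vol}_{d-1}(K\cap u^\perp)$ at unit vectors $u$. The density of $\langle X,u\rangle$ is continuous at zero, where it equals $\operatorname{vol}_{d-1}(K\cap u^\perp)/\operatorname{vol}K$. By (F1) and convergence of support functions,
$$\lim_{\alpha\uparrow1/2}\frac{\varphi^\alpha(P_K)}{(1/2-\alpha)^d\operatorname{vol}K}=(\operatorname{vol}K)^{d-1}\operatorname{vol}(I^\circ K)=:\mathcal B(K).\tag{1}$$
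The stability term of Theorem 2.1 survives this limit, which gives

**Corollary 3.1** *For $d\ge d_0$, every origin-symmetric convex body satisfies $\mathcal B(K)\ge(\omega_d/\omega_{d-1})^d$, with equality only for ellipsoids.*

**Remarks 3.1** Together with the Blaschke–Santaló inequality, Corollary 3.1 implies the intersection inequality of Busemann (1953) for these bodies.

It also applies to normed spaces. The Busemann area of the unit sphere $\partial K$ is $d\omega_{d-1}V(K,\ldots,K,I^\circ K)$, where $V$ is mixed volume. By Minkowski's inequality this is at least $d\omega_{d-1}\mathcal B(K)^{1/d}\ge d\omega_d$. Thus, for $d\ge d_0$, Euclidean spaces alone have the unit sphere of least area. Extremal questions of this kind go back to Busemann and Petty (1956); see Thompson (1996) and Martini and Mustafaev (2010). □

A restriction on the dimension is necessary.

**Theorem 3.1** *For $2\le d\le5$ there is an origin-symmetric convex body $K$ such that $\varphi^\alpha(P_K)<\varphi^\alpha(U)$ for all $\alpha<1/2$ sufficiently near $1/2$, where $U$ is uniform on a ball of the same volume.*

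PROOF. Let $\sigma$ be the uniform probability measure on the unit sphere, and let $Y$ be a spherical harmonic of degree four with $\int Y^2d\sigma=1$. Then $\int|\nabla Y|^2d\sigma=4(d+2)$. The operator $\mathcal R$ that averages over great subspheres satisfies $\mathcal RY=3Y/(d^2-1)$.

Let $K$ have radial function $\rho=1+\varepsilon Y$. It is convex for small $\varepsilon$, and
$$\operatorname{vol}K/\omega_d=1+\tbinom d2\varepsilon^2+O(\varepsilon^3).$$
With $b=3/(d+1)$, the body $\omega_{d-1}I^\circ K$ has support function
$$1/\mathcal R(\rho^{d-1})=1-\varepsilon bY+\varepsilon^2\Big(b^2Y^2-\tbinom{d-1}2\mathcal R(Y^2)\Big)+O(\varepsilon^3).$$
A body with support function $1+g$ has volume
$$\omega_d\Big(1+d\int g\,d\sigma+\frac d2\int\big((d-1)g^2-|\nabla g|^2\big)d\sigma+O(\|g\|_{C^2}^3)\Big).$$
Since $\mathcal R$ preserves means, these formulas give
$$\frac{\mathcal B(K)}{(\omega_d/\omega_{d-1})^d}=1+\frac{d\varepsilon^2}2\Big(d-1-\frac{9(3d+7)}{(d+1)^2}\Big)+O(\varepsilon^3).$$
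The bracket is negative for $2\le d\le5$. Now apply (1). □

## 4 Comparison with the rotational average

In this section $X\sim P\in\mathcal L_d$ is isotropic, $d\ge d_0$, $d^{-c_0}\le\alpha<1/2$, and $\beta=1-2\alpha$. We write $A\lesssim B$ for $A\le C\alpha^{-C}B$, where $C$ does not depend on $c_0$. The constants $c_0$ and $d_0$ are fixed last, so that each of the finitely many factors $C\alpha^{-C}$ that occur is at most $d^{1/100}$.

The symbols $\nabla$ and $\Delta$ denote the spherical gradient and Laplacian, $\|\cdot\|$ the norm of $L^2(\sigma)$, and $|\cdot|$ the Euclidean norm of a vector or tensor. The eigenvalues of $-\Delta$ are $k(k+d-2)$. Hence an even function $g$ of mean zero satisfies
$$2d\|g\|\le\sqrt{2d}\,\|\nabla g\|\le\|\Delta g\|.\tag{2}$$

We begin with a reverse form of Urysohn's inequality whose constant is free of the dimension.

**Lemma 4.1** *Let an origin-symmetric convex body $L$ have a $C^2$ support function $h$, and put $w=\int h\,d\sigma$. Then*
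$$1-6\,\frac{\|\Delta h\|^2}{w^2}\le\frac{\operatorname{vol}L}{\omega_dw^d}\le1.$$

PROOF. The upper bound is Urysohn's inequality. For the lower bound take $w=1$ and $h=1+g$. Let $Q$ be the $d\times d$ block diagonal matrix with blocks $g$ and $\nabla^2g+gI_{d-1}$. Then $I+Q$ is positive semidefinite, and $\operatorname{vol}L=\omega_d\int\det(I+Q)\,d\sigma$. We claim that
$$\det(I+Q)\ge1+\operatorname{tr}Q-(\operatorname{tr}Q)^2-5|Q|^2.$$
If $|Q|>1/2$, the right side is negative. Otherwise, $\log(1+x)\ge x-x^2$ applies to each eigenvalue and gives
$$\det(I+Q)\ge\exp(\operatorname{tr}Q-|Q|^2)\ge1+\operatorname{tr}Q-|Q|^2.$$

Now $\operatorname{tr}Q=\Delta g+dg$ has mean zero, and its norm is at most $\|\Delta g\|$ by expansion in harmonics. Bochner's formula gives $\|\nabla^2g\|\le\|\Delta g\|$. So, by (2),
$$\int|Q|^2d\sigma=\|\nabla^2g\|^2-2\|\nabla g\|^2+d\|g\|^2\le\|\Delta g\|^2.$$
Integrating the claim completes the proof. □

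For a symmetric tensor $S$ of order $k$, put $S(x)=\langle S,x^{\otimes k}\rangle$.

**Lemma 4.2** (a) *For each integer $1\le q<d$, $E(|X|/\sqrt d)^{-q}\le C_q$.*

(b) *If $k=2$, $|S|=1$ and $\sum_iS_{ii}=0$, then $ES(X)=0$ and $ES(X)^2\le C\log d$.*

(c) *If $k=4$, $|S|=1$ and $\sum_{i,j}S_{iijj}=0$, then $ES(X)^2\le Cd\log^2d$.*

PROOF. (a) The quantity $|X|^2/d$ is the average of $|X_I|^2/(q+1)$ over all sets $I$ of $q+1$ coordinates. Each $X_I$ has bounded density by (F4), so $E|X_I|^{-q}\le C_q$. Apply Jensen's inequality.

(b) By (F2), every symmetric matrix $B$ satisfies $\operatorname{Var}B(X)\le C|B|^2\log d$. Also $EB(X)=\operatorname{tr}B$.

(c) Let $S_i$ and $S_{ij}$ be the tensors obtained by fixing one or two indices. Put $B_{ij}=\operatorname{tr}S_{ij}$, so that $\operatorname{tr}B=0$ and $|B|^2\le d$. The polynomials $p_i(x)=S_i(x)-3(Bx)_i$ are odd, and $\partial_jp_i=3(S_{ij}(x)-\operatorname{tr}S_{ij})$. Two applications of (F2) give $E|p(X)|^2\le C\log^2d$. Hence
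$$|ES(X)|=|E\langle X,p(X)\rangle|\le C\sqrt d\log d.$$
Since $\operatorname{grad}S(x)=4p(x)+12Bx$, (F2) also gives $\operatorname{Var}S(X)\le Cd\log d$. □

Next suppose that the density of $P$ is at most $M$. Then $U$ is uniform on the centered ball of volume $1/M$, whose radius is $R$. Put
$$\mu=P-U,\qquad W(x)=|x|^2-R^2,\qquad \Lambda=\frac d2\log\frac{d+2}{R^2},\qquad\eta=\int\min(|W|,d)\,d|\mu|.$$
Note that $\Lambda=\frac12\log(\det\Sigma_P/\det\Sigma_U)$. Part (a) below is the classical rearrangement argument for $\Lambda\ge0$.

**Lemma 4.3** (a) *The measure $\mu$ is nonpositive where $W<0$ and nonnegative where $W>0$. Moreover, $\eta\le\int|W|\,d|\mu|\le2\Lambda$.*

(b) *Suppose $\Lambda\le1$. Then $d-1\le R^2\le d+2$. Let $\mu_1$ be the restriction of $\mu$ to $\{|W|\le1\}$, and let $\mu_2=\mu-\mu_1$. Then $|\mu_2|$ has mass at most $\eta$, and the image of $|\mu_1|$ under $x\mapsto x/|x|$ has a $\sigma$-density $b$ with $\|b\|^2\le C\eta$. Consequently $\|P-U\|_1^2\le C\eta$.*

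PROOF. The signs follow from the density bound. Therefore
$$\int|W|\,d|\mu|=\int W\,d\mu=d-\frac{dR^2}{d+2}=d(1-e^{-2\Lambda/d})\le2\Lambda.$$
This proves (a). In (b), the assertions about $R$ and $\mu_2$ are immediate.

In the coordinates $W$ and $\theta=x/|x|$, the measure $|\mu|$ has density at most
$$\frac d{2R^2}\Big(1+\frac W{R^2}\Big)^{d/2-1}$$
with respect to $dW\,d\sigma$. This is at most $C$ for $|W|\le1$. A measure on the line with density at most $C$ and mass $b(\theta)$ has first absolute moment at least $b(\theta)^2/(4C)$. Integrating over $\theta$ gives $\|b\|^2\le C\eta$. Finally, $\|P-U\|_1\le\|b\|+\eta$ and $\eta\le2$. □

We measure the departure of $P$ from spherical symmetry by
$$J(P)=\int_0^\infty(1+t^4)\|\Delta\chi_t\|^2dt,\qquad\chi_t(u)=E\cos(t\langle X,u\rangle).$$
The next lemma is the main estimate. Its second part, in which the bound is proportional to $\eta$, is what makes an exact inequality possible. The device of expressing averages over directions through two independent observations is familiar from Hall and Li (1993) and Bobkov, Chistyakov, and Götze (2020).

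**Lemma 4.4** (i) *We have $J(P)\le d^{-3/4}$.*

(ii) *If the density of $P$ is at most $M$ and $\Lambda\le1$, then $J(P)\le\eta\,d^{-3/4}$.*

PROOF. We treat the two cases together. For (ii), keep the notation of Lemma 4.3 and put $\nu=P+U$. For (i), put instead $\mu=\mu_2=\nu=P$, $\mu_1=0$, $R^2=d$ and $\eta=1$. In both cases $|\mu|\le\nu$, the mass of $|\mu_2|$ is at most $\eta$, and
$$\int\min(1,|W|/d)^2\,d|\mu|\le C\eta\,d^{-1}\log d.\tag{3}$$
Indeed, (3) follows from (F2) in case (i), and from the definition of $\eta$ in case (ii). In case (ii), $U$ is an isotropic distribution dilated by a factor in $[1/2,1]$, so the bounds of Lemma 4.2 apply to it too.

(a) *Hermite expansion.* Let $Z$ be standard normal in $\mathbf R^d$, and put
$$F_t(y)=\int\cos(t\langle x,y\rangle/\sqrt d)\,\mu(dx).$$
Let $\Delta$ act on the angular part of $y$. It annihilates the contribution of $U$. For $m=0,4$, a change of variable gives
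$$\int_0^\infty t^mE(\Delta F_t(Z))^2dt=E(|Z|/\sqrt d)^{-m-1}\int_0^\infty t^m\|\Delta\chi_t\|^2dt.$$
The expectation on the right is at least one by Jensen's inequality. Thus
$$J(P)\le\int_0^\infty(1+t^4)E(\Delta F_t(Z))^2dt.$$

By the generating function of the Hermite polynomials, the component of $F_t$ of even degree $k$ corresponds to the tensor
$$T_k=\int e^{-t^2|x|^2/(2d)}x^{\otimes k}\mu(dx),$$
and has squared Gaussian norm $t^{2k}|T_k|^2/(k!\,d^k)$. The odd components vanish. The operator $\Delta$ is a sum of squares of infinitesimal rotations, so it preserves each Hermite space. On the space of degree $k$ it has norm at most $k(k+d-2)\le k^2d$, and it annihilates rotation invariant elements. Hence
$$J(P)\le d^2\sum_{k=2,4,\ldots}\frac{k^4}{k!\,d^k}\int_0^\infty(1+t^4)\,t^{2k}|T_k^\circ|^2dt,\tag{4}$$
where $T_k^\circ$ is the part of $T_k$ orthogonal to the rotation invariant tensors.

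(b) *The terms $k=2,4$, for $t\le\tau:=d^{1/100}$.* Here $|T_k^\circ|$ is the supremum of $\langle T_k,S\rangle$ over the tensors $S$ in Lemma 4.2(b) or (c).

For $k=2$ we have $\int S\,d\mu=0$. We may therefore subtract $e^{-t^2R^2/(2d)}$ from the exponential in $T_2$. The difference is at most $\tau^2\min(1,|W|/d)$ in absolute value. By Cauchy–Schwarz and (3),
$$|T_2^\circ|^2\le C\tau^4\eta\,d^{-1}\log^2d.$$

For $k=4$ we bound the exponential by one. Cauchy–Schwarz gives
$$\Big(\int|S(x)|\,d|\mu_2|\Big)^2\le\eta\int S(x)^2d\nu$$
and
$$\Big(\int|S(x)|\,d|\mu_1|\Big)^2\le Cd^4\|b\|^2\int S(\theta)^2d\sigma\le C\eta\,ES(Z)^2.$$
Lemma 4.2(c) now yields $|T_4^\circ|^2\le C\eta\,d\log^2d$.

Together these terms contribute at most $C\tau^{13}\eta\,d^{-1}\log^2d$ to (4).

(c) *The remaining terms.* Bound $|T_k^\circ|^2$ by twice the sum of the squared norms of the tensors formed from $\mu_1$ and $\mu_2$. For either measure,
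$$\frac{t^{2k}|T_k(\mu_j)|^2}{d^k}\le\iint e^{-t^2(|x|^2+|y|^2)/(2d)}\,v^k\,d|\mu_j|\,d|\mu_j|,\qquad v=\frac{t^2|\langle x,y\rangle|}d.$$
We have
$$\sum_{k\ge6}\frac{k^4v^k}{k!}\le Cv^6e^v,\qquad \sum_{k\le4}\frac{k^4v^k}{k!}\le Ce^v.$$
The second sum is needed only for $t>\tau$, where $1\le d^{-3}t^{300}$. With $\delta=\min(|x-y|,|x+y|)/\sqrt d$, the exponentials combine to $e^{-t^2\delta^2/2}$. Integration in $t$ shows that the remaining contribution to (4) is at most
$$\frac Cd\sum_{j=1,2}\iint\Gamma\,d|\mu_j|\,d|\mu_j|,\qquad\Gamma(x,y)=\Big(1+\frac{\langle x,y\rangle^6}{d^3}\Big)(1+\delta^{-305}).$$

Let $X_1,X_2$ be independent, each distributed as one of the summands of $\nu$. Then $E\langle X_1,X_2\rangle^2\le d$. Also $X_1\pm X_2$ is log-concave with covariance $\lambda I$ for some $\lambda\in[1/2,2]$. By (F3), Lemma 4.2(a) and Cauchy–Schwarz, $\iint\Gamma^2d\nu\,d\nu\le C$. A further use of Cauchy–Schwarz gives $\iint\Gamma\,d|\mu_2|\,d|\mu_2|\le C\eta$.

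On the support of $\mu_1$, put $\rho=\langle x,y\rangle/(|x||y|)$. There $\delta^2\ge(1-\rho^2)/2$, so
$$\Gamma\le C(1+d^3\rho^6)(1-\rho^2)^{-153}.$$
Under $\sigma\otimes\sigma$, the density of $\rho$ is at most $C\sqrt d(1-\rho^2)^{(d-3)/2}$. The last bound therefore has $L^2(\sigma\otimes\sigma)$ norm at most $C$. Hence $\iint\Gamma\,d|\mu_1|\,d|\mu_1|\le C\|b\|^2\le C\eta$.

Altogether $J(P)\le C\eta\,d^{-0.87}\log^2d\le\eta\,d^{-3/4}$. □

We now pass from characteristic functions to depth regions. For $s>0$ put
$$G(u,s)=P(|\langle X,u\rangle|\le s),\qquad\bar G(s)=\int G(u,s)\,d\sigma(u).$$
Define $h(u)$ and $r$ by $G(u,h(u))=\beta=\bar G(r)$. By (F1), $h$ is the support function of $D^\alpha(P)$. The number $r$ is the radius of the depth region of the rotational average of $P$.

Let $F$ be any of the functions $G(u,\cdot)$, $\bar G$ and $2\Phi-1$. By (F4), $F$ is concave and $(1-F)/2\le F'\le2$. Thus, if $F(s)=\beta$, then
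$$\beta/2\le s\le\beta/\alpha,\qquad F'(s)\ge\alpha,\tag{5}$$
and
$$|s'-s|\le2\alpha^{-1}|F(s')-\beta|\quad\text{whenever }|F(s')-\beta|\le\alpha.\tag{6}$$
We shall also use the representation
$$\bar G(s)=Ek_s(|X|^2/d),\qquad k_s(a)=\Psi(s/\sqrt a),\tag{7}$$
where $\Psi$ is the cdf of $\sqrt d\,|\theta_1|$ for $\theta\sim\sigma$. Explicitly,
$$\Psi'(y)=\gamma_d(1-y^2/d)_+^{(d-3)/2},\qquad \gamma_d=\sqrt{2/\pi}+O(1/d).$$
Since $|\Psi''|\le C$, Lemma 4.2(a) gives $|\bar G''|\le C$.

**Lemma 4.5** *We have $\big|\log\big(\varphi^\alpha(P)/(\omega_dr^d)\big)\big|\lesssim J(P)$.*

PROOF. Replacing $X$ by $(X+\varepsilon Z)/\sqrt{1+\varepsilon^2}$, with $Z$ independent standard normal, multiplies $J$ by at most $(1+\varepsilon^2)^{5/2}$. As $\varepsilon\to0$, the quantities $r$ and $h(u)$ converge, and hence so does the volume. We may therefore assume that this smoothing has been made. Then $G$ and $h$ are smooth, and
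$$G(u,s)=\frac2\pi\int_0^\infty\chi_t(u)\frac{\sin ts}t\,dt$$
may be differentiated under the integral sign.

Write $J=J(P)$ and $\bar\chi_t=\int\chi_t\,d\sigma$, and put
$$A(u)=\int_0^\infty(1+t)\big(|\chi_t-\bar\chi_t|+|\nabla\chi_t|+|\Delta\chi_t|\big)(u)\,dt.$$
By Cauchy–Schwarz and (2), $\|A\|^2\le CJ$. For every $s>0$,
$$|\nabla G|+|\Delta G|\le sA,\qquad|\nabla G_s|+|G_s-\bar G'|+|G_{ss}-\bar G''|\le A.\tag{8}$$
Differentiating $G(u,h(u))=\beta$ gives, at $s=h(u)$,
$$G_s\nabla h=-\nabla G,\qquad G_s\Delta h=-\Delta G-2\langle\nabla G_s,\nabla h\rangle-G_{ss}|\nabla h|^2.$$
The point $h(u)u+\nabla h(u)$ belongs to $D^\alpha(P)$, so $|\nabla h|\le\max h\le\beta/\alpha$. Together with (5) and (8), this yields first $|\nabla h|\lesssim\beta\min(1,A)$ and then $|\Delta h|\lesssim\beta A$. With $w=\int h\,d\sigma\ge\beta/2$, we obtain
$$\|\Delta h\|\lesssim\beta\sqrt J,\qquad\|h-w\|\lesssim\beta\sqrt J/d.$$
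Since $J\le d^{-3/4}$, Lemma 4.1 gives $|\log(\varphi^\alpha(P)/(\omega_dw^d))|\lesssim J$.

It remains to compare $w$ with $r$. Expand $G(u,h(u))$ about $s=w$ and integrate over $u$. The term $\bar G'(w)(h-w)$ has mean zero. Using (8) and $|h-w|\lesssim1$, we get
$$|\bar G(w)-\beta|\le\int\big(A|h-w|+(C+A)(h-w)^2\big)d\sigma\lesssim\beta J/d.$$
By (5) and (6), $d\,|\log(w/r)|\lesssim J$. □

## 5 Proofs of the main results

By affine equivariance we may take $P$ isotropic.

PROOF OF THEOREM 2.3. By Lemmas 4.4(i) and 4.5, it suffices to expand $r$.

The functions $y^j\Psi^{(j+1)}(y)$, $j=0,1,2$, are bounded uniformly in $d$. Hence $|k_s'''(a)|\le Cs$ for $a\ge1/2$, while $0\le k_s(a)\le Cs/\sqrt a$ for all $a>0$. The second-order Taylor polynomial of $k_s$ at $1$ has coefficients $O(s)$. It follows that this polynomial differs from $k_s(a)$ by at most
$$Cs\,|a-1|^3(1+a^{-1/2}).$$
For $a=|X|^2/d$, the expectation of this bound is at most $Cs(d^{-1}\log d)^{3/2}$, by (F2), (F3) and Lemma 4.2(a).

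Further, $Ea=1$ and $\operatorname{Var}a=(\kappa+2)/d$, where $\kappa=\kappa(P)$ satisfies $|\kappa|\le C\log d$. The formula for $\Psi'$ gives, uniformly in $s$,
$$k_s''(1)=\tfrac14\big(3s\Psi'(s)+s^2\Psi''(s)\big)=\tfrac12s(3-s^2)\Phi'(s)+O(s/d).$$
Apply (7) to $P$ and to the standard normal distribution, for which $\kappa=0$, and subtract. The result is
$$\bar G(s)=2\Phi(s)-1+\frac\kappa{4d}\,s(3-s^2)\Phi'(s)+O\big(s(d^{-1}\log d)^{3/2}\big).\tag{9}$$

Take $s=r$, and recall that $\bar G(r)=\beta=2\Phi(z)-1$. By (5) and (6), $|r-z|\lesssim\beta d^{-1}\log d$. Expanding the right side of (9) about $z$ and dividing by $2z\Phi'(z)\ge\alpha\beta/2$, we find
$$\Big|\frac rz-1-\frac{\kappa(z^2-3)}{8d}\Big|\lesssim(d^{-1}\log d)^{3/2}.$$
Thus $|d\log(r/z)-\kappa(z^2-3)/8|\lesssim d^{-1/2}\log^2d$, and the theorem follows. □

PROOF OF THEOREM 2.1. We use the notation of Lemma 4.3.

(a) *The case $\Lambda>1$.* We have $\int|W|\,dU=2R^2/(d+2)\le2$. So Lemma 4.3(a) gives $E|W(X)|\le4\Lambda$. The standard deviation of $|X|^2$ is therefore at most $C\Lambda$ by (F3). It is also at most $C\sqrt{d\log d}$ by (F2). Multiplying these two bounds,
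$$0\le\kappa(P)+2\le C\Lambda\sqrt{d^{-1}\log d}.$$
Direct calculation gives $\kappa(U)+2=4/(d+4)$. Theorem 2.3, applied to both $P$ and $U$, now yields
$$\log\frac{\varphi^\alpha(P)}{\varphi^\alpha(U)}\ge\Lambda-\frac{|z^2-3|}8|\kappa(P)-\kappa(U)|-2d^{-1/4}\ge\frac\Lambda2.$$
Since $\Lambda>1$ and $\|P-U\|_1\le2$, this suffices.

(b) *The case $\Lambda\le1$.* Let $s$ be the radius of the ball $D^\alpha(U)$. By (5) and rescaling, $\beta/4\le s\le\beta/\alpha$. The usual bound for spherical caps gives
$$2\alpha\le2e^{-ds^2/(2R^2)}\le2e^{-s^2/4},$$
so $s^2\le4\log(1/\alpha)$. Since $\Psi'(y)\ge ce^{-y^2}$ for $y^2\le d/2$,
$$-k_s'(a)=\tfrac12sa^{-3/2}\Psi'(s/\sqrt a)\gtrsim\beta\qquad(1/2\le a\le2).$$
Put $a_0=R^2/d\in[3/4,3/2]$. As $k_s$ is nonincreasing, we have
$$|k_s(a)-k_s(a_0)|\gtrsim\beta\min(1,|a-a_0|)\qquad\text{for all }a>0.$$
The measure $\mu$ has total mass zero and the signs stated in Lemma 4.3(a). Hence, by (7),
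$$\beta-\bar G(s)=-\int k_s(|x|^2/d)\,d\mu=\int\big|k_s(|x|^2/d)-k_s(a_0)\big|\,d|\mu|\gtrsim\beta\eta/d.$$
Since $\bar G'\le2$, it follows that $r-s\gtrsim\beta\eta/d$. As $\eta\le2$, this gives $d\log(r/s)\gtrsim\eta$.

Finally, $\varphi^\alpha(U)=\omega_ds^d$. Lemmas 4.4(ii) and 4.5 give
$$\log\frac{\varphi^\alpha(P)}{\varphi^\alpha(U)}\ge c\alpha^C\eta-C\alpha^{-C}d^{-3/4}\eta\ge\tfrac12c\alpha^C\eta.$$
By Lemma 4.3(b), $\eta\ge c\|P-U\|_1^2$. Since $\alpha<1/2$, the constants may be absorbed into the exponent $C_0$. □

PROOF OF THEOREM 2.2. By Theorem 2.1, only the levels $\alpha<d^{-c_0}$ remain. Put $\varepsilon=C_0/\log d$ and $\gamma=e(1-\varepsilon)\alpha$. Let $Z_\gamma(P)$ be the zonoid region of Koshevoy and Mosler (1997). Its support function at $u$ is the conditional mean of $\langle X,u\rangle$ beyond its upper $\gamma$-quantile. We show that
$$\varphi^{\gamma/e}(P)\ge\operatorname{vol}Z_\gamma(P)\ge\operatorname{vol}Z_\gamma(U)\ge\varphi^\alpha(U).\tag{10}$$

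(a) The conditional distribution just mentioned is log-concave, so it has mass at least $1/e$ beyond its mean. Thus $Z_\gamma(P)\subset D^{\gamma/e}(P)$. This is the inclusion of Huang, Slomka, and Werner (2019).

(b) Let $X_1,\ldots,X_n$, $n\ge d$, be independent with densities at most $M$, and let $\mathcal C\subset\mathbf R^n$ be a convex body. Paouris and Pivovarov (2012) proved that the expected volume of $\{\sum t_iX_i:t\in\mathcal C\}$ is smallest when each $X_i$ is uniform on the centered ball of volume $1/M$. By approximation the same holds for
$$\mathcal C=\Big\{t:0\le t_i\le1/(n\gamma),\ \sum t_i=1\Big\}.$$
The random set is then the sample zonoid region, which converges almost surely to the population region. It lies in the ball of radius $(n\gamma)^{-1}\sum|X_i|$, so its volumes are uniformly integrable. Letting $n\to\infty$ gives the second inequality of (10).

(c) Rescale $U$ to the unit ball. A coordinate $Y$ then has density $p(x)\propto(1-x^2)^m$, where $m=(d-1)/2$. Let $\bar F$ be its survival function, and define $q$ by $\bar F(q)=\gamma$. Put $N=1+mq^2$. We have $\bar F(x)\ge ce^{-Cdx^2}$ for $0\le x\le1/2$, and $\gamma\le ed^{-c_0}$. Hence $N\ge c\log d$, and $1/N\le\varepsilon$ if $C_0$ is large enough.

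Let $\ell=-p/p'=(1-x^2)/(2mx)$. On $[q,1)$,
$$-(p\ell)'=p\Big(1+\frac{1+x^2}{2mx^2}\Big)\le\frac N{N-1}\,p.$$
Integrating from $x$ to $1$ gives $\bar F\ge(1-1/N)p\ell$. Equivalently, $\bar F\bar F''\ge(1-1/N)(\bar F')^2$, so $\bar F^{1/N}$ is convex on $[q,1]$.

The radius of $Z_\gamma(U)$ is $y=E(Y\mid Y>q)$. Given $Y>q$, the variable $\bar F(Y)$ is uniform on $(0,\gamma)$. Jensen's inequality therefore gives
$$\bar F(y)\le\gamma\Big(\frac N{N+1}\Big)^N\le\frac\gamma e\Big(1+\frac1N\Big)\le\alpha.$$
Hence $Z_\gamma(U)\supset D^\alpha(U)$, which completes (10). □

**Remarks 5.1** The value of $d_0$ supplied by our proof is very large, whereas the second variation in Theorem 3.1 changes sign between $d=5$ and $d=6$. One question therefore remains open. Does $\varphi^\alpha(P)\ge\varphi^\alpha(U)$ hold for every $P\in\mathcal L_d$ with density at most $M$, at every level $\alpha$, as soon as $d\ge6$?

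## References

[1] Bobkov, S. G. (2010). Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields* **147** 303–332.

[2] Bobkov, S. G., Chistyakov, G. P., and Götze, F. (2020). Poincaré inequalities and normal approximation for weighted sums. *Electron. J. Probab.* **25**.

[3] Busemann, H. (1953). Volume in terms of concurrent cross-sections. *Pacific J. Math.* **3** 1–12.

[4] Busemann, H., and Petty, C. M. (1956). Problems on convex bodies. *Math. Scand.* **4** 88–94.

[5] Carbery, A., and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbf R^n$. *Math. Res. Lett.* **8** 233–248.

[6] Hall, P., and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21** 867–889.

[7] Hensley, D. (1980). Slicing convex bodies: bounds for slice area in terms of the body's covariance. *Proc. Amer. Math. Soc.* **79** 619–625.

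[8] Huang, H., Slomka, B. A., and Werner, E. M. (2019). Ulam floating bodies. *J. London Math. Soc.* **100** 425–446.

[9] Klartag, B. (2007). A central limit theorem for convex sets. *Invent. Math.* **168** 91–131.

[10] Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper 4.

[11] Klartag, B., and Lehec, J. (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495.

[12] Klartag, B., and Milman, E. (2012). Centroid bodies and the logarithmic Laplace transform: a unified approach. *J. Funct. Anal.* **262** 10–34.

[13] Koshevoy, G., and Mosler, K. (1997). Zonoid trimming for multivariate distributions. *Ann. Statist.* **25** 1998–2017.

[14] Lovász, L., and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

[15] Mardia, K. V. (1970). Measures of multivariate skewness and kurtosis with applications. *Biometrika* **57** 519–530.

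[16] Martini, H., and Mustafaev, Z. (2010). On isoperimetric inequalities in Minkowski spaces. *J. Inequal. Appl.*, Article 697954.

[17] Meyer, M., and Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata* **37** 327–337.

[18] Milman, V. D., and Pajor, A. (1989). Isotropic position and inertia ellipsoids and zonoids of the unit ball of a normed $n$-dimensional space. *Lecture Notes in Math.* **1376** 64–104.

[19] Nagy, S., Schütt, C., and Werner, E. M. (2019). Halfspace depth and floating body. *Statist. Surveys* **13** 52–118.

[20] Paouris, G., and Pivovarov, P. (2012). A probabilistic take on isoperimetric-type inequalities. *Adv. Math.* **230** 1402–1422.

[21] Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press.

[22] Schütt, C., and Werner, E. (1990). The convex floating body. *Math. Scand.* **66** 275–290.

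[23] Thompson, A. C. (1996). *Minkowski Geometry*. Cambridge University Press.

[24] Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. Int. Congr. Math. Vancouver 1974* **2** 523–531.

[25] Zuo, Y., and Serfling, R. (2000). Nonparametric notions of multivariate "scatter measure" and "more scattered" based on statistical depth functions. *J. Multivariate Anal.* **75** 62–78.
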